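# Nonlinear ICA Using Volume-Preserving Homeomorphisms: A Cramér Theorem for Two Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear ICA asks when independent sources can be recovered from a nonlinear mixture. Yang et al. (2022) state that two classes suffice if the mixing is twice differentiable and volume-preserving, and the estimated latent variables follow concentric Gaussians with distinct variance ratios. They leave open whether concentricity can be removed. We study their model with arbitrary means, arbitrary source densities, and mixing functions that need only be homeomorphisms.

Our main result is a nonlinear analogue of Cramér's decomposition theorem: in every dimension, two classes force each source to be Gaussian, with the estimated parameters up to an affine change. Continuous differentiability is used only for coordinates whose mean does not change. We then give a rank criterion for the recovery of each individual source. With two sources, we obtain linear identifiability from distinct variance ratios alone. With three or more, we show that the original two-class statement is false and describe the indeterminacy that remains.

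## 1 Introduction

Independent component analysis (ICA) seeks independent sources from observations of their mixture. For nonlinear mixtures, independence alone does not determine the sources (Hyvärinen & Pajunen, 1999). A common remedy is to observe several classes that share a mixing function but have different source distributions. The standard nonparametric guarantee for $n$ sources uses $2n+1$ classes (Hyvärinen et al., 2019).

Yang et al. (2022) proposed to reduce this number to two by requiring the mixing function $f$ and the estimating function $g$ to preserve volume. Their estimated latent variables are independent Gaussians with means $\mu_i(u)$ and variances $\sigma_i^2(u)$ in class $u$. They assume:

- (i) $f$ and $g$ are twice differentiable;
- (ii) $\mu_i(1)=\mu_i(2)$ for all $i$;
- (iii) the ratios $\sigma_i(2)/\sigma_i(1)$ are distinct.

Their Theorem 1 asserts that $g\circ f$ is point-wise up to a permutation. Their Theorem 2 asserts that it is also affine if the sources are Gaussian. They pose the removal of (ii) as an open problem.

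Both assertions fail for $n\ge3$ (Section 5), so in those dimensions an improvement must also be a correction. **Our contributions are the following.**

1) We prove that two classes identify the source distributions in every dimension, without (ii). Gaussianity of the sources becomes a conclusion. For continuously differentiable maps, or when all means change, $g\circ f$ is a point-wise affine map followed by a map preserving each class density. This describes all exact solutions.

2) For any number of classes, we decide which individual sources are recovered, apart from an explicit degenerate configuration that cannot occur with two classes or under (ii). Neither (i) nor (ii) is assumed.

3) For $n=2$, we obtain the conclusion of their Theorem 2 from (iii) alone. For general $n$, it follows from $n$ classes with linearly independent precision vectors, whatever the means.

## 2 Backgrounds

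### 2.1 Definition and the Key Problem

Let $x=f(s)$ and $z=g(x)$. One may ask whether the *distributions* of the $z_i$ agree with those of the $s_i$, or whether each $z_i$ is a *function* of one $s_i$. Kivva et al. (2022) and Wu (2026) separate these two questions for piecewise affine models.

Here even the first question is delicate, since both the source densities and the mixing are nonparametric. Cramér (1936) proved that independent variables with a Gaussian sum are Gaussian. We need such a conclusion when only an unknown nonlinear image of the sources is Gaussian.

### 2.2 Existing Solutions

Hyvärinen & Morioka (2016) use $n+1$ classes for one-parameter exponential families. Khemakhem et al. (2020) and Sorrenson et al. (2020) use $2n+1$ for two-parameter families.

Other rigidity results put a Gaussian assumption on the true sources. Parthasarathy (2011) studies Borel automorphisms that send several Gaussians to Gaussians. Smith (2026) identifies components within a Gaussian comparison class. Kivva et al. (2022) and Wu (2026) compare Gaussian mixtures under piecewise affine maps.

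With a constant number of classes, Montagna (2026) identifies the Jacobian at the mean of Gaussian sources, and Montagna & Locatello (2026) treat triangular mixing. Buchholz et al. (2022) show that volume preservation does not give identifiability from one class. Our negative result extends their flow construction using the vector fields of Nambu (1973).

We know of no published result that derives Gaussianity of the sources from two classes under general volume-preserving mixing.

## 3 The Nonlinear ICA Framework

### 3.1 Definition of Generative Model

There are $n\ge2$ sources and $m\ge2$ classes. The sources take values in a product of open intervals $\Omega=\prod_i\Omega_i$, for example $\mathbb R^n$, and have densities

$$p(s|u)=\prod_{i=1}^n p_i(s_i|u),\qquad u\in[m].\tag{1}$$

Nothing more is assumed about the $p_i$. The mixing function $f$ is a homeomorphism from $\Omega$ onto a Riemannian manifold $\mathcal M$, and it carries Lebesgue measure to the Riemannian volume. Appendix B relaxes the last requirement.

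### 3.2 Definition of Estimating Model

An estimating function is a volume-preserving homeomorphism $g:\mathcal M\to\mathbb R^n$ such that $z=g(f(s))$ has densities

$$q(z|u)=\prod_{i=1}^n q_i(z_i|u),\qquad q_i(\cdot|u)=\mathcal N\big(\mu_i(u),\sigma_i^2(u)\big).\tag{2}$$

We collect the natural parameters of coordinate $i$ in two vectors of $\mathbb R^m$:

$$a_i=\big(\sigma_i^{-2}(u)\big)_{u},\qquad b_i=\big(\mu_i(u)\,\sigma_i^{-2}(u)\big)_{u}.$$

We call $a_i$ the *precision vector*. Coordinate $i$ is *concentric* if $\mu_i(u)=\mu_i$ does not depend on $u$, that is, if $b_i$ is a multiple of $a_i$. Our standing condition, which is exactly (iii) when $m=2$, is:

**(D)** No two precision vectors are proportional.

## 4 Theoretical Analysis

**Theorem 1 (distributional identifiability).** *Assume the model of Section 3 and (D). After a permutation of the sources, there are homeomorphisms $\psi_i:\Omega_i\to\mathbb R$ and constants $C_i>0$ with $\prod_iC_i=1$ such that*

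$$p_i(s_i|u)=C_i^{-1}q_i\big(\psi_i(s_i)\,|\,u\big)\quad\text{for all }i,u.\tag{3}$$

*With $\psi=(\psi_1,\dots,\psi_n)$, we have $g\circ f=k\circ\psi$, where $q(k(z)|u)=q(z|u)$ for all $z$ and $u$. Moreover:*

*(a) If coordinate $i$ is not concentric, then $\psi_i$ is affine, so $s_i$ is Gaussian in every class.*

*(b) If it is concentric, then $\{|\psi_i-\mu_i|\le r\}$ has length $2C_ir$ for all $r>0$. Thus the symmetric decreasing rearrangement of $p_i(\cdot|u)$ is Gaussian.*

*(c) If $g\circ f$ is continuously differentiable, then every $\psi_i$ is affine.*

**Remarks.** The theorem holds for every parameter value satisfying (D), and two classes suffice for any $n$. When $\psi$ is affine, $k$ preserves volume. Conversely, composing $g$ with any volume-preserving homeomorphism that preserves the densities $q(\cdot|u)$ gives another estimating function. So the indeterminacy in the theorem cannot be reduced.

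With two classes, the estimated covariances $\Sigma_1,\Sigma_2$ need not even be diagonal. A linear map of determinant one diagonalizes both, and (D) then says that $\Sigma_1^{-1}\Sigma_2$ has simple eigenvalues.

Next we ask which coordinates $k$ can move. Put $v_i(z_i)=a_iz_i-b_i$, the vector of negative scores of coordinate $i$. For $J\subset[n]$, let

$$\operatorname{rk}(J)=\max_{z}\ \dim\operatorname{span}\{v_j(z_j):j\in J\},\qquad V_J=\operatorname{span}\{a_j,b_j:j\in J\}.$$

Call $i$ *separated* if $\operatorname{rk}([n]\setminus\{i\})<\operatorname{rk}([n])$. Call $J$ *degenerate* if $\dim V_J=|J|$ while the vectors $a_j$, $j\in J$, are linearly dependent. Both notions depend only on the estimated parameters.

**Theorem 2 (linear identifiability).** *Assume the model of Section 3 and (D), and label the sources as in Theorem 1.*

*(a) If $i$ is separated and lies in no degenerate set, then $z_i$ is an affine function of $s_i$.*

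*(b) If $i$ is not separated, then there is a smooth volume-preserving diffeomorphism $k$ such that $k\circ g$ is an estimating function with the same densities (2), and its $i$-th output is not a function of a single source.*

There are no degenerate sets when $m=2$, by (D). There are also none when all coordinates are concentric. In these cases the criterion is necessary and sufficient.

**Corollary 3.** *Suppose that any $\min(m,n)$ precision vectors are linearly independent, and let the means be arbitrary. If $m\ge n$, then $g\circ f$ is a point-wise affine map composed with a permutation. If $m<n$, then Theorem 2(b) applies to every coordinate.*

For $m=2$ the hypothesis is just (iii). Hence for $n=2$ one can drop (i), (ii) and Gaussianity of the sources from the theorems of Yang et al. (2022). For $n\ge3$, no choice of means gives their conclusion.

## 5 Examples

**Two classes do not separate three sources.** Take centered Gaussian sources with precisions $(1,1,1)$ in class 1 and $(1,2,3)$ in class 2, and let $f$ be the identity. The rigid-body field

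$$\xi(z)=(z_2z_3,\,-2z_1z_3,\,z_1z_2)$$

is divergence-free and conserves both $|z|^2$ and $z_1^2+2z_2^2+3z_3^2$. Its time-$\varepsilon$ flow $g$ therefore satisfies (i)–(iii). Yet $g_1(s)=s_1+\varepsilon s_2s_3+O(\varepsilon^2)$.

The gap in Yang et al. (2022) is in their Lemma 1 and the remark after it. They normalize both the image of the expansion point and the Gaussian mean to zero. This is possible only at the preimage of the mean.

**Condition (D) cannot be dropped from Theorem 1.** Let $p(s|u)\propto e^{-\lambda_ur(s)}$ with $r(s)=|s_1|^3+|s_2|^{3/2}$. The scaling $(s_1,s_2)\mapsto(c^{1/3}s_1,c^{2/3}s_2)$ multiplies both $r$ and area by $c$. Label its orbits by the area $\theta\in\mathbb R/A\mathbb Z$ that they sweep in $\{r\le1\}$, where $A$ is the area of that set. The area element is then $dr\,d\theta$. So

$$z=\sqrt{Ar/\pi}\,\big(\cos(2\pi\theta/A),\,\sin(2\pi\theta/A)\big)$$

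is an area-preserving homeomorphism that makes every class Gaussian. The sources are symmetric, unimodal and not Gaussian.

**Degenerate sets cannot be ignored in Theorem 2.** Up to constants, let the three functions $-\log q(z|u)$ on $\mathbb R^3$ be

$$2|z|^2,\qquad 2|z|^2+z_1^2-z_3^2+z_2,\qquad 2|z|^2+z_1+z_3.$$

Condition (D) holds. Put $\nu=(1,-2(z_1+z_3),-1)$. The Jacobian determinant of the three functions is a nonzero multiple of $\nu\cdot z$, so all indices are separated. However, $k(z)=z-2(\nu\cdot z)\nu/|\nu|^2$ is a reflection within each plane $z_1+z_3=c$. It preserves volume and all three functions, and each of its coordinates is mixed.

## 6 Conclusion

Two Gaussian classes with distinct variance ratios determine the source distributions of a volume-preserving model in any dimension. Equal means are unnecessary, and a change of mean allows differentiability to be dropped. Recovery of individual sources is governed by the ranks of the scores.

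Two questions remain. We have not decided whether a non-affine $\psi_i$ can occur in Theorem 1(b) for nonsmooth mixing. We have also not classified the degenerate sets that cause mixing.

## A Proof of the Identifiability Theorems

Lemmas 1–3 use topology to match each source with a precision vector. Lemmas 4–5 factor a Laplace transform. They start from the fact that factors of a zero-free transform are zero-free and bounded by their real values, as in classical decomposition theory (Linnik & Ostrovskii, 1977). Lemmas 6–7 study the maps that preserve all class densities.

### A.1 Lemmas on Euclidean Space

Assume (D). Let $h:\Omega\to\mathbb R^n$ be a homeomorphism that preserves Lebesgue measure and carries (1) to (2).

Then $p(s|u)=q(h(s)|u)$ almost everywhere. The continuous positive function $P=q(h(\cdot)|u)$ satisfies

$$P(s)P(s')^{n-1}=\prod_jP(s'_1,\dots,s'_{j-1},s_j,s'_{j+1},\dots,s'_n)$$

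almost everywhere, hence everywhere. So we may take each $p_j(\cdot|u)$ continuous and positive. Define curves in $\mathbb R^m$ by

$$\phi_j(s)=\big(-\log p_j(s|u)\big)_u,\qquad \gamma_i(z)=\big(-\log q_i(z|u)\big)_u=\tfrac12a_iz^2-b_iz+c_i.$$

With $F(z)=\sum_i\gamma_i(z_i)$, we have

$$G(s):=\sum_j\phi_j(s_j)=F(h(s)).\tag{4}$$

Write $\mathbf 1=(1,\dots,1)\in\mathbb R^m$. Since $\mathbf 1\cdot F\to\infty$ at infinity and $h$ is proper, $\mathbf 1\cdot\phi_j\to\infty$ at both ends of $\Omega_j$.

Call $t\in\mathbb R^m$ *regular* if $a_i\cdot t\ne0$ for all $i$. Then $t\cdot F$ has the unique critical point $z^*(t)$ given by

$$z_i^*(t)=\frac{b_i\cdot t}{a_i\cdot t}.$$

Put $s^*(t)=h^{-1}(z^*(t))$. For $t\ge0$, the points $z^*(t)$ form the ridgeline of Ray & Lindsay (2005). We use all signs of $t$.

Say that a continuous function $E$ *descends* at a point if, on some compact neighborhood of it, there are continuous maps $T_\varepsilon$ that converge uniformly to the identity and satisfy $E\circ T_\varepsilon<E$. This property is invariant under homeomorphisms. It is a qualitative relative of the weak slope of Degiovanni & Marzocchi (1994), and the first lemma is a standard linking argument.

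**Lemma 1.** *If each $E_j$ has a local extremum, not necessarily strict, at $x_j^0$, then $E(x)=\sum_jE_j(x_j)$ does not descend at $x^0$.*

*Proof.* Take $x^0=0$ and suppose that the $T_\varepsilon$ exist. Let $J$ be the set of indices with a local maximum, and let $D$ be a small closed ball about $0$ in $\mathbb R^J\subset\mathbb R^n$. For small $\varepsilon$, the map $x\mapsto x-(T_\varepsilon x)_J$ sends $D$ into itself. Brouwer's theorem gives $x\in D$ with $(T_\varepsilon x)_J=0$. Then $E(T_\varepsilon x)\ge E(0)\ge E(x)$, a contradiction. □

A smooth function descends at each noncritical point, by translation against the gradient. So for every $t$, the function $t\cdot F$ descends exactly at its noncritical points.

**Lemma 2.** *For regular $t$, each $t\cdot\phi_j$ has exactly one local extremum, at $s_j^*(t)$, and is strictly monotone on either side of it. The number of maxima among these extrema is $\#\{i:a_i\cdot t<0\}$.*

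*Proof.* By (4), $t\cdot G$ descends everywhere except at $s^*(t)$. A continuous function on an interval with no local extremum is strictly monotone. If some $t\cdot\phi_j$ were so, translation in $s_j$ would make $t\cdot G$ descend everywhere. Hence each has a local extremum. By Lemma 1, any choice of one extremum for each $j$ gives the point $s^*(t)$. This proves the first claim.

Let $J$ index the maxima. Moving the other coordinates to those of $s^*(t)$ deformation retracts $\{t\cdot G<t\cdot G(s^*(t))\}$ onto a punctured box of dimension $|J|$. So this set has the homotopy type of $S^{|J|-1}$, and is empty if $J=\emptyset$. The same argument applies to $t\cdot F$, and the two sets are homeomorphic. □

**Lemma 3.** *After a permutation of the sources, the following hold for each $j$.*

*(a) If $s^1<s^2<s^3<s^4$, then the segments $[\phi_j(s^1),\phi_j(s^3)]$ and $[\phi_j(s^2),\phi_j(s^4)]$ meet. In particular, the curve $\phi_j$ is planar, and none of its points is interior to a triangle formed by three others.*

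*(b) For $t\in H_j:=\{t:a_j\cdot t>0\}$, the function $t\cdot\phi_j$ is bounded below.*

*(c) If coordinate $j$ is concentric, then $\phi_j$ lies on a line parallel to $a_j$.*

*Proof.* (a) Disjoint segments can be strictly separated by a linear functional $t$, which we may perturb to be regular. The four values of $t\cdot\phi_j$ would then alternate, contradicting Lemma 2.

(b) The set of $t$ for which $t\cdot\phi_j$ is bounded below is a convex cone. It contains the positive orthant by (4), and it does not contain $-\mathbf 1$. So it lies in a half-space $\{d_j\cdot t\ge0\}$ with $d_j\cdot\mathbf 1>0$. By Lemma 2 it contains $t$ or $-t$ for each regular $t$. It therefore contains every regular $t$ with $d_j\cdot t>0$, and by convexity the whole open half-space.

For regular $t$, the extremum of $t\cdot\phi_j$ is thus a minimum if $d_j\cdot t>0$ and a maximum if $d_j\cdot t<0$. Lemma 2 gives

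$$\#\{j:d_j\cdot t<0\}=\#\{i:a_i\cdot t<0\}$$

off finitely many hyperplanes. Cross one of them in direction $\mathbf 1$, at a point lying on no other. The two counts drop by the number of $d_j$, respectively $a_i$, normal to it. Hence the $d_j$ equal the $a_i$ up to order and positive factors.

(c) Take $t^*\perp a_j$ with $a_i\cdot t^*\neq0$ for $i\ne j$. Since $z_j^*\equiv\mu_j$, the point $s^*(t^*+\delta\mathbf 1)$ has a two-sided limit $s^0$ as $\delta\to0$. Its $j$-th coordinate minimizes $(t^*+\delta\mathbf 1)\cdot\phi_j$ for small $\delta>0$ and maximizes it for small $\delta<0$. In the limit, $s_j^0$ both minimizes and maximizes $t^*\cdot\phi_j$, so this function is constant. By (D), such $t^*$ are dense in $a_j^\perp$. □

We keep this labeling and define the Hellinger transforms

$$M_j(t)=\int_{\Omega_j}e^{-t\cdot\phi_j(s)}ds,\qquad L_j(t)=\int_{\mathbb R}e^{-t\cdot\gamma_j(z)}dz=\sqrt{\frac{2\pi}{a_j\cdot t}}\;e^{\kappa_j^0(t)-c_j\cdot t},$$

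where $\kappa_j^0(t)=(b_j\cdot t)^2/(2\,a_j\cdot t)$. By (4) and volume preservation,

$$\prod_jM_j=\prod_jL_j\quad\text{on }\bigcap_jH_j.\tag{5}$$

In particular, $M_j(\varepsilon\mathbf 1)<\infty$ for all $\varepsilon>0$. For $x\in H_j$ and small $\varepsilon$, Lemma 3(b) gives $x\cdot\phi_j\ge\varepsilon\mathbf 1\cdot\phi_j-\text{const}$. So $M_j$ is holomorphic on $H_j+\mathrm i\mathbb R^m$, and

$$\kappa_j(x):=\max_s\big(-x\cdot\phi_j(s)\big)$$

exists on $H_j$. Convergence of $L^\lambda$ norms to the supremum norm gives

$$\lambda^{-1}\log M_j(\lambda x)\to\kappa_j(x)\qquad(\lambda\to\infty,\ x\in H_j).\tag{6}$$

These functions are convex, so the convergence is locally uniform.

Call a nonempty $A\subset[n]$ *balanced* if $\sum_{j\in A}\log(M_j/L_j)$ is affine on $W_A=\bigcap_{j\in A}H_j$. By (5), $[n]$ is balanced.

**Lemma 4.** *If $A$ is balanced and $j\in A$, then $\kappa_j-\kappa_j^0$ is linear on $W_A$.*

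*Proof.* All indices below range over $A$.

*Step 1: holomorphic extension.* The identity $\prod M_j=e^{\text{affine}}\prod L_j$ extends to the convex tube $T=W_A+\mathrm i\mathbb R^m$. So no $M_j$ vanishes on $T$. Let $K_{j,\lambda}(t)=\lambda^{-1}\log M_j(\lambda t)$, using the branch that is real on $W_A$. Then

$$\operatorname{Re}K_{j,\lambda}(x+\mathrm iy)\le K_{j,\lambda}(x).$$

Apply the theorems of Vitali and Hurwitz to $e^{K_{j,\lambda}}$, using (6). They show that $K_{j,\lambda}$ converges on $T$ to a holomorphic extension of $\kappa_j$. This extension is positively homogeneous of degree one, and

$$\Delta_j(x,y):=\kappa_j(x)-\operatorname{Re}\kappa_j(x+\mathrm iy)\ge0.$$

Define $\Delta_j^0$ from $\kappa_j^0$ in the same way. Balance gives $\sum_j\Delta_j=\sum_j\Delta_j^0$.

*Step 2: Poisson kernels.* Fix $x\in W_A$, and choose $y$ so that the numbers $\theta_j=(a_j\cdot y)/(a_j\cdot x)$ are distinct. By (D), such $y$ are dense. For $\eta>0$ and $\theta\in\mathbb R$, direct computation gives

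$$\Delta_j^0(\eta x,y+\theta x)=\frac{w_j\,\eta}{\eta^2+(\theta+\theta_j)^2},\qquad w_j=\frac{\big((b_j\cdot x)(a_j\cdot y)-(b_j\cdot y)(a_j\cdot x)\big)^2}{2(a_j\cdot x)^3}.$$

The function

$$\Delta_j(\eta x,y+\theta x)=\eta\kappa_j(x)-\operatorname{Re}\kappa_j\big((\eta+\mathrm i\theta)x+\mathrm iy\big)$$

is nonnegative and harmonic on the half-plane $\eta>0$. By Herglotz's theorem, such a function is, in a unique way, a nonnegative multiple of $\eta$ plus the Poisson integral of a nonnegative measure. Comparing with the sum over $j$ yields

$$\Delta_j(\eta x,y+\theta x)=\sum_l\frac{w_{jl}\,\eta}{\eta^2+(\theta+\theta_l)^2},\qquad w_{jl}\ge0,\quad\sum_jw_{jl}=w_l.\tag{7}$$

*Step 3: $w_{jl}=0$ for $l\ne j$.* Choose the sign in $y'=\pm(y-\theta_lx)$ so that $a_j\cdot y'>0$. The function $\Delta_j$ is homogeneous and is even in its second argument. So (7), with $\eta=1/|r|$ and $\theta=-\theta_l$, gives

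$$\Delta_j(x,ry')\ge w_{jl}\,r^2\qquad(r\in\mathbb R).\tag{8}$$

On the other hand, $y'\cdot\phi_j+\kappa_j(y')\ge0$. Therefore

$$\Phi_\lambda(\omega)=e^{-\lambda\omega\kappa_j(y')}\,\frac{M_j(\lambda x+\lambda\omega y')}{M_j(\lambda x)}$$

is holomorphic near $\{\operatorname{Re}\omega\ge0\}$ and has modulus at most one on that set. The Poisson–Jensen inequality gives

$$\frac1\pi\int\frac{-\log|\Phi_\lambda(\mathrm ir)|}{1+r^2}\,dr\le-\log\Phi_\lambda(1).$$

Divide by $\lambda$ and use Fatou's lemma and (6):

$$\frac1\pi\int\frac{\Delta_j(x,ry')}{1+r^2}\,dr\le\kappa_j(x)+\kappa_j(y')-\kappa_j(x+y')<\infty.$$

By (8), $w_{jl}=0$.

It follows that $w_{jj}=w_j$. Hence $\Delta_j(x,y)=\Delta_j^0(x,y)$ for a dense set of $y$, and so for all $y$. The second-order terms in $y$ show that $\kappa_j$ and $\kappa_j^0$ have the same Hessian at $x$. Their difference is affine and homogeneous, hence linear. □

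**Lemma 5.** *For every $j$, the function $\log(M_j/L_j)$ is affine on $H_j$.*

*Proof.* It suffices to prove this for one index $r$ in each balanced set $A$ with $|A|\ge2$. Indeed, $A\setminus\{r\}$ is then balanced by real analyticity, and we can continue down to a singleton.

Put $\hat a_j=a_j/(\mathbf 1\cdot a_j)$. These vectors are distinct by (D). Choose $r\in A$ with $|\hat a_r|$ maximal, and let $t^*=|\hat a_r|^2\mathbf 1-\hat a_r$. Then

$$a_r\cdot t^*=0,\qquad a_j\cdot t^*>0\quad(j\in A\setminus\{r\}).$$

Perturb $t^*$ within $a_r^\perp$ so that also $a_i\cdot t^*\ne0$ for all $i\ne r$, and so that $b_r\cdot t^*\ne0$ if $r$ is not concentric. On $W_A$ we have

$$\Lambda:=\log\frac{M_r}{L_r}=\text{affine}+\sum_{j\in A\setminus\{r\}}\log\frac{L_j}{M_j}.\tag{9}$$

The right side is real analytic in a full neighborhood of $t^*$.

**Case 1: $r$ is concentric.** By Lemma 3(c), $\Lambda(t)$ is a linear function plus a function $\varrho(a_r\cdot t)$. So for $\tau,\tau'>0$, the difference

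$$\Lambda(\lambda t^*+\tau\mathbf 1)-\Lambda(\lambda t^*+\tau'\mathbf 1)\tag{10}$$

does not depend on $\lambda>0$. We compute its limit as $\lambda\to\infty$ from (9).

Let $j\in A\setminus\{r\}$. At small $\delta\ne0$, the convex function $\delta\mapsto\kappa_j(t^*+\delta\mathbf 1)$ has the subgradient $-\mathbf 1\cdot\phi_j(s_j^*(t^*+\delta\mathbf 1))$. As in Lemma 3(c), this has a two-sided limit $\beta_j$ at $0$. So the function is differentiable at $0$, with derivative $\beta_j$.

The difference quotient of $\delta\mapsto\lambda^{-1}\log M_j(\lambda(t^*+\delta\mathbf 1))$ on $[0,\tau/\lambda]$ lies between those on $[-\delta_0,0]$ and $[0,\delta_0]$, for small fixed $\delta_0$ and large $\lambda$. Using (6) and then letting $\delta_0\to0$, we get

$$\log M_j(\lambda t^*+\tau\mathbf 1)-\log M_j(\lambda t^*)\to\beta_j\tau.$$

The explicit formula for $L_j$ also gives a limit linear in $\tau$. So (10) is a constant multiple of $\tau-\tau'$, and $\varrho$ is affine.

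**Case 2: $r$ is not concentric.** Write $a=a_r$, $b=b_r$ and $w_0=b\cdot t^*$. Replacing $z_r$ by $-z_r$ if necessary, assume $w_0>0$.

*Step 1: part of the curve is a parabola.* By Lemma 4, $\kappa_r(x)=\kappa_r^0(x)-d\cdot x$ on $W_A$ for some $d\in\mathbb R^m$. A maximizer $s$ in the definition of $\kappa_r(x)$ satisfies

$$\phi_r(s)=-\nabla\kappa_r(x)=d+\tfrac12az^2-bz,\qquad z=\frac{b\cdot x}{a\cdot x}.$$

As $x=t^*+\delta\mathbf 1$ varies with $\delta>0$, the number $z$ covers a half-line $(z_0,\infty)$. By planarity we may therefore write

$$\phi_r(s)=d+aX(s)-bY(s),$$

and the curve $(X,Y)$ contains $(z^2/2,z)$ for all $z>z_0$.

Suppose $Y(s)>z_0$. The inequality $-x\cdot\phi_r(s)\le\kappa_r(x)$, for the $x$ with $z=Y(s)$, gives $X(s)\ge Y(s)^2/2$. If this were strict, the point would be interior to the triangle of parabola points with parameters $z_1\in(z_0,Y(s))$, $Y(s)$ and a large $z_3$. Lemma 3(a) excludes this. Hence

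$$X=Y^2/2\quad\text{wherever }Y>z_0.\tag{11}$$

*Step 2: a heat equation.* For $\tau>0$ and $w\in\mathbb R$, define $N$ and $R$ by

$$N(\tau,w)=\int e^{-\tau X+wY}ds=\tau^{-1/2}e^{w^2/(2\tau)}R(\tau,w).$$

Then $\log R(a\cdot t,b\cdot t)$ differs from $\Lambda(t)$ by an affine function. Since $a$ and $b$ are independent, (9) shows that $R$ extends to a positive real analytic function near $(0,w_0)$.

Let $\mathcal H=\partial_\tau+\frac12\partial_w^2$ and $\mathcal D=\tau\partial_\tau+w\partial_w+\frac\tau2\partial_w^2$. Let $\mathbb P$ and $\mathbb E$ refer to the probability measure $N^{-1}e^{-\tau X+wY}ds$. Differentiation gives, for $w$ near $w_0$ and $\tau\downarrow0$,

$$\mathbb E\big[Y^2/2-X\big]=\frac{\mathcal HN}{N}=\frac{\mathcal DR}{\tau R},\qquad \mathbb E\big[(Y^2/2-X)^2\big]=\frac{\mathcal H^2N}{N}=\frac{\mathcal D(\tau^{-1}\mathcal DR)}{\tau R}=O(\tau^{-2}).$$

For a small fixed $\delta>0$, there is $c>0$ such that

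$$\mathbb P(Y\le z_0)\le e^{\delta z_0}\frac{N(\tau,w-\delta)}{N(\tau,w)}=O(e^{-c/\tau}).$$

By (11) and the Cauchy–Schwarz inequality, $\mathcal DR=O(e^{-c/(2\tau)})$. Since $\mathcal DR$ is analytic near $(0,w_0)$, it vanishes identically there.

*Step 3: analytic solutions are constant.* Write $R=\sum_{l\ge0}R_l(w)\tau^l$. The equation $\mathcal DR=0$ reads

$$wR_0'=0,\qquad lR_l+wR_l'=-\tfrac12R_{l-1}''\quad(l\ge1).$$

So $R_0$ is constant. Suppose that $p\ge1$ is the first positive index with $R_p\not\equiv0$. Then $R_p=\alpha_0w^{-p}$ with $\alpha_0\ne0$. By induction, $R_{p+l}$ is a linear combination of $w^{-(p+l)},\dots,w^{-(p+2l)}$. The coefficient $\alpha_l$ of the last power satisfies

$$\alpha_l=\frac{(p+2l-2)(p+2l-1)}{2l}\,\alpha_{l-1}.$$

Thus $|\alpha_l|\ge l!\,|\alpha_0|$. But $R$ is analytic in $(\tau,1/w)$, and $\alpha_l$ is its Taylor coefficient of $\tau^{p+l}(1/w-1/w_0)^{p+2l}$. Cauchy's estimates allow only exponential growth in $l$, a contradiction.

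So $R$ is constant near $(0,w_0)$, and by analyticity on all of $\{\tau>0\}$. Hence $\Lambda$ is affine on $H_r$. □

The last two lemmas hold for any $n\ge1$. A *symmetry* is a homeomorphism $k$ of $\mathbb R^n$ with $F\circ k=F$. Since descent is topologically invariant, a symmetry fixes $z^*(t)$ for every regular $t$.

We use Newman's theorem (Newman, 1931; Dress, 1969): *a periodic homeomorphism of a connected manifold that fixes a nonempty open set point-wise is the identity.*

**Lemma 6.** *Let $a_1,\dots,a_n$ be linearly independent and let $k$ be a symmetry. Then, for each $i$, either $k_i(y)\equiv y_i$, or $i$ is concentric and $k_i(y)\equiv2\mu_i-y_i$.*

*Proof.* Suitable linear combinations of the components of $F$ have the form $z_i^2+\ell_i(z)$ with $\ell_i$ affine. On a fiber of $F$, every polynomial therefore reduces to a combination of square-free monomials. So fibers have at most $2^n$ points, and every symmetry is periodic.

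Invariance of $\mathbf 1\cdot F$ gives $|k(y)|=O(|y|)$ at infinity. Hence $k_i(y)^2=y_i^2+O(|y|)$. For large $r_0$, the function $k_i$ then has no zero on the convex set

$$\Gamma_i=\{y:y_i\ge r_0,\ |y|\le2\sqrt n\,y_i\}.$$

If $i$ is concentric, compose $k$ with the reflection about $\mu_i$, if necessary, to make $k_i>0$ on $\Gamma_i$. Otherwise choose $t^*\perp a_i$ with $b_i\cdot t^*>0$ and $a_l\cdot t^*\ne0$ for $l\neq i$. The fixed points $z^*(t^*+\delta\mathbf 1)$ lie in $\Gamma_i$ for small $\delta>0$, so again $k_i>0$ on $\Gamma_i$.

For $y$ within distance one of $(r,\dots,r)$, with $r$ large, we now have $k(y)=y+O(1)$. Since $F$ is quadratic,

$$0=F(k(y))-F(y)=\sum_i\big(k_i(y)-y_i\big)\,v_i\Big(\frac{k_i(y)+y_i}{2}\Big).$$

The vectors on the right are $ra_i+O(1)$, so they are independent. Thus $k(y)=y$ on an open set, and Newman's theorem applies. □

**Lemma 7.** *For any symmetry $k$, the conclusion of Lemma 6 holds for every separated $i$ that lies in no degenerate set.*

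*Proof.* We use induction on $n$, and assume that a separated index exists. Write $F_J=\sum_{j\in J}\gamma_j$. Note that $\operatorname{rk}$ is the rank of the vectors $v_j(z_j)$ over the field $\mathbb R(z)$.

*Step 1: a quotient.* Call $I\subset[n]$ *closed* if it contains all non-separated indices and $\operatorname{rk}(I)=\dim V_I$.

The set of non-separated indices is closed. Indeed, each such $j$ lies in a minimal dependent set $K$, whose members are all non-separated. For generic values of the other coordinates, $v_j(\zeta)$ lies in the span of the $v_l(z_l)$, $l\in K\setminus\{j\}$, for every $\zeta$. Hence so do $a_j$ and $b_j$.

Let $I$ be a maximal closed proper subset of $[n]$, and let $J$ be its complement. All indices in $J$ are separated, so

$$\operatorname{rk}(I\cup K)=\dim V_I+|K|\qquad(K\subset J).\tag{12}$$

Therefore $\bar F=F_J\bmod V_I$ is an immersion on $\mathbb R^J$ outside a proper algebraic set $Z$. The set $\bar F(Z)$ has zero $|J|$-dimensional Hausdorff measure. So for a dense set of $y_J$, the fiber of $\bar F$ through $y_J$ avoids $Z$. The points of such a fiber are isolated complex solutions of quadratic equations, and Bézout's theorem bounds their number by $2^{|J|}$.

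We have $\bar F(k_J(y))=\bar F(y_J)$. By connectedness, $k_J(y)$ is independent of $y_I$ for those $y_J$, and by continuity for all $y_J$. The same holds for $k^{-1}$. So $k_J$ is a homeomorphism of $\mathbb R^J$. It is periodic by the bound on the fibers, and it fixes every $z_J^*(t)$.

*Step 2: the map on the quotient.* The following dichotomy is related to Dilworth truncation (Lovász, 1977). We prove it directly, using

$$dz_j^*=-\frac{v_j(z_j^*(t))\cdot dt}{a_j\cdot t}.$$

If the vectors $v_j(z_j^*(t))$, $j\in J$, are independent for some regular $t$, then the image of $z_J^*$ has an interior point. Newman's theorem gives $k_J=\mathrm{id}$.

Otherwise, choose a minimal $K\subset J$ whose vectors are dependent for all regular $t$. At a generic $t$ they satisfy a relation $\sum_K\alpha_jv_j=0$, unique up to scale, with all $\alpha_j\ne0$. Near $t$, the map $z_K^*$ has constant rank $|K|-1$. Its local image is a hypersurface, with normal $(\alpha_j\,a_j\cdot t)_{j\in K}$ at $z_K^*(t)$.

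Let $U$ be the orthogonal complement of these $v_j$. It contains $t$. Any $t'\in U$ near $t$ gives the same point $z_K^*$ and the same relation. So $(a_j\cdot t')_{j\in K}$ is proportional to $(a_j\cdot t)_{j\in K}$. Thus the $a_j$, $j\in K$, span one dimension modulo the span of the $v_j$, and $\dim V_K\le|K|$.

By (12), $I\cup K$ is closed, $\dim V_K=|K|$, and $V_I\cap V_K=\{0\}$. Maximality gives $K=J$. The difference $F_J(k_J(y_J))-F_J(y_J)$ lies in $V_I\cap V_J$, so it vanishes. If $J$ is not degenerate, Lemma 6 applies to $k_J$. This proves the claim for $i\in J$.

*Step 3: the remaining coordinates.* In both cases $F_J\circ k_J=F_J$. So for each $y_J$, the map $k_I(\cdot,y_J)$ is a symmetry of $F_I$. A separated index in $I$ remains separated for $F_I$, and the induction hypothesis applies. By continuity, the choice between $y_i$ and $2\mu_i-y_i$ does not depend on $y_J$. □

### A.2 Theorems on Riemannian Manifold

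The map $h=g\circ f$ satisfies the assumptions of A.1.

**Proof of Theorem 1.** By Lemma 5, $M_j(t)=C_je^{-d_j\cdot t}L_j(t)$ for some $C_j>0$ and $d_j\in\mathbb R^m$. Both transforms equal one at each standard unit vector, so $d_j=(\log C_j)\mathbf 1$. Then (5) gives $\prod_jC_j=1$.

By uniqueness of Laplace transforms, the image of Lebesgue measure under $\phi_j-d_j$ is $C_j$ times its image under $\gamma_j$. By continuity, $\phi_j-d_j$ takes values in the closed set $\gamma_j(\mathbb R)$.

(a) If $j$ is not concentric, then $\gamma_j$ embeds $\mathbb R$ as a parabola. So $\phi_j=\gamma_j\circ\psi_j+d_j$, where $\psi_j$ is continuous and carries Lebesgue measure to $C_j$ times Lebesgue measure.

Suppose $\psi_j(s^1)=\psi_j(s^3)$ with $s^1<s^3$. Level sets of $\psi_j$ are null, so we can choose $s^2\in(s^1,s^3)$ and $s^4>s^3$ outside this level set. Lemma 3(a) then puts a point of the parabola on a segment joining two other points of it, which is impossible. So $\psi_j$ is monotone. Since it scales measure by a constant, it is an affine bijection onto $\mathbb R$.

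(b) If $j$ is concentric, then $\phi_j=d_j+\gamma_j(\mu_j)+a_jX$ with $X\ge0$ and $\inf X=0$. By Lemma 2 with $t=\mathbf 1$, the function $X$ decreases strictly to its minimum at some $s^0$ and then increases strictly. It tends to infinity at both ends. Hence

$$\psi_j(s)=\mu_j+\operatorname{sign}(s-s^0)\sqrt{2X(s)}$$

is a homeomorphism onto $\mathbb R$ with $\phi_j=\gamma_j\circ\psi_j+d_j$. The equality of image measures gives the stated lengths.

In both cases (3) follows. Since $\sum_jd_j=0$, we have $F\circ\psi=G=F\circ h$. So $k=h\circ\psi^{-1}$ preserves all the densities $q(\cdot|u)$.

(c) Let $h$ be $C^1$, so that $|\det Dh|=1$, and let $j$ be concentric. Choose $t^*\perp a_j$ with $a_i\cdot t^*\ne0$ for $i\ne j$. Then, for suitable $z_i^0$,

$$t^*\cdot F(z)=\text{const}+\tfrac12\sum_{i\ne j}(a_i\cdot t^*)(z_i-z_i^0)^2.$$

This function fails to descend exactly on the line $\ell=\{z:z_i=z_i^0\text{ for }i\ne j\}$. So $k(\ell)=\ell$, and $h$ maps the line $\psi^{-1}(\ell)$, which is parallel to the $s_j$-axis, onto $\ell$.

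Along that line, let $B(s_j)$ be $Dh$ with row and column $j$ deleted. The second-order term of $t^*\cdot F\circ h$ in the other variables has matrix

$$B(s_j)^\top\operatorname{diag}(a_i\cdot t^*)_{i\ne j}\,B(s_j).$$

Since $t^*\cdot F\circ h=t^*\cdot F\circ\psi$ does not depend on $s_j$, this matrix is constant. Hence so is $|\det B|$.

On the line, $\partial_jh_i=0$ for $i\ne j$, so $|\partial_jh_j|\,|\det B|=1$. Thus $h_j$ is affine along the line. There, $F\circ h=F\circ\psi$ gives $|\psi_j-\mu_j|=|h_j-\mu_j|$. Since $\psi_j$ is monotone, it is affine. □

**Proof of Theorem 2.** (a) By Theorem 1 and Lemma 7, $z_i=\psi_i(s_i)$, or $i$ is concentric and $z_i=2\mu_i-\psi_i(s_i)$. In either case, $\psi_i(s_i)$ has density $q_i(\cdot|u)$ in class $u$. Comparing with (3) shows that $\psi_i$ carries $C_i^{-1}ds_i$ to Lebesgue measure. A monotone map with this property is affine.

(b) Choose a minimal set $K\ni i$ whose vectors $v_j(z_j)$ are dependent over $\mathbb R(z)$. Select $|K|-1$ independent rows of the matrix with these columns. For $j\in K$, let $\xi_j$ be the signed minor of these rows that omits column $j$. Set $\xi_j=0$ for $j\notin K$.

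Then $\sum_j\xi_jv_j=0$, so the polynomial field $\xi$ conserves $F$. Minimality gives $\xi_i\not\equiv0$. Since $\xi_j$ does not involve $z_j$, the field is divergence-free.

Let $\chi$ be smooth and compactly supported, with $\chi(\mathbf 1\cdot F)\xi_i\not\equiv0$. The field $\chi(\mathbf 1\cdot F)\xi$ has compact support, is divergence-free, and conserves $F$. Its flow $k^\varepsilon$ therefore preserves volume and all class densities.

For small $\varepsilon\ne0$, the functions $h_i$ and $k_i^\varepsilon\circ h$ differ, but they agree outside a compact subset of $\Omega$. If both depended only on the same source, they would agree everywhere, because $n\ge2$. If they depended on two different single sources, then $h_i$ would be constant. So one of $k^0\circ g$ and $k^\varepsilon\circ g$ has the required property. □

**Proof of Corollary 3.** Since $v_j(r)/r\to a_j$ as $r\to\infty$, $\operatorname{rk}(J)$ is at least the rank of $(a_j)_{j\in J}$. If $m\ge n$, every index is separated and no set is degenerate. If $m<n$, then $\operatorname{rk}([n]\setminus\{i\})=m=\operatorname{rk}([n])$ for all $i$. Apply Theorem 2. □

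## B A Class of Non-Volume-Preserving Mixing Functions

Yang et al. (2022) also consider mixing functions whose Jacobian determinant factorizes. Suppose that $f$ carries $\prod_iw_i(s_i)\,ds$ to the Riemannian volume, with each $w_i$ continuous and positive. Let $s_i'$ be an antiderivative of $w_i$, evaluated at $s_i$.

The new sources $s_i'$ are conditionally independent, range over a product of open intervals, and are mixed by a volume-preserving homeomorphism. All our results therefore apply to them. For the original sources, the conclusion of Theorem 2(a) becomes recovery up to a strictly monotone point-wise transformation.
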